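# Online Market Making with Arbitrary Valuations and the Limits of Mean Reversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maran and Restelli (2026) showed that a market maker who observes the order book has regret $\widetilde O(\sqrt T)$ when valuations are i.i.d. and prices are mean-reverting, either locally (autoregressive of order $k\le\sqrt T$) or globally. We determine how much of this guarantee survives when valuations are arbitrary. Under local mean reversion, the minimax expected regret is $\widetilde\Theta(k^{1/4}\sqrt T)$. The lower bound holds even with full feedback, and the order book suffices to attain it. Without the order book, the minimax regret is $\widetilde\Theta(T^{2/3}+\sqrt{kT})$. Under global mean reversion it is linear. At $k=\sqrt T$, the original exponent $1/2$ thus splits into $5/8$, $3/4$ and $1$.

## 1. Introduction

A market maker earns money by quoting a bid and an ask to traders whose valuations it does not know. In the online model of Cesa-Bianchi et al. (2024), it competes with the best fixed pair of quotes, and observes only the market price and its own trades. Maran and Restelli (2026) added the order book, which displays the valuation whenever no trade occurs. They obtained regret $\widetilde O(\sqrt T)$ under two notions of mean reversion, and $\widetilde O(T^{2/3})$ for adversarial prices.

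Vischi et al. (2026) improved the latter rate to $\widetilde O(\sqrt T)$. All these order book guarantees require i.i.d. valuations, and under that assumption mean reversion no longer affects the rate. Vischi et al. also proved that regret is linear when prices and valuations are both adversarial.

This leaves open whether mean reversion of the prices can *replace* the assumption on the valuations. We answer this question up to logarithmic factors.

### 1.1 Original contribution

We let valuations depend arbitrarily on the past and on the unknown parameters of the price process. We consider orders $2\le k\le\sqrt T$, the range in which the bound of Maran and Restelli is $\widetilde O(\sqrt T)$.

1. **Lower bound.** Under local mean reversion, every algorithm has worst-case regret $\widetilde\Omega(k^{1/4}\sqrt T)$, even with full feedback (Theorem 1).
2. **Matching algorithm.** Order book feedback suffices for regret $\widetilde O(k^{1/4}\sqrt T)$ (Theorem 2). For fixed $k$, the $\sqrt T$ rate therefore needs no independence, stationarity or smoothness of the valuations.
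3. **Value of the order book.** Without it, the minimax regret is $\widetilde\Theta(T^{2/3}+\sqrt{kT})$ (Theorem 3). The book improves the dependence on $k$ as well as on $T$, because it reveals what the traders know about the price dynamics.
4. **Global mean reversion** does not permit sublinear regret (Proposition 4).

## 2. Setting

In round $t\le T$ the maker posts $(B_t,A_t)\in\mathcal U=\{(b,a):0\le b<a\le1\}$. The taker has valuation $V_t\in[0,1]$, and the market price $M_t\in[0,1]$ is then revealed. The reward of a pair is
$$r_t(b,a)=\mathbb 1(V_t\le b)(M_t-b)+\mathbb 1(V_t\ge a)(a-M_t).$$
With *two-bit feedback*, the maker sees $M_t$ and whether it bought, sold or did neither. With *order book feedback*, it also sees $V_t$ when $B_t<V_t<A_t$. With *full feedback*, it always sees $V_t$.

Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and the hidden state of the environment. The maker's random draws in round $t$ use fresh randomness, and $\mathcal F_{t-1}^+$ also includes these draws.

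**Assumption 1 (Arbitrary valuations).** $V_t$ is $\mathcal F_{t-1}$-measurable.

**Assumption 2 (Local mean reversion).** From arbitrary initial conditions in $[0,1]$,
$$M_t=\sum_{i=1}^k\gamma_iM_{t-i}+(1-\gamma)\eta_t,\qquad \eta_t\in[0,1],\qquad \mathbb E[\eta_t\mid\mathcal F^+_{t-1}]=\mu,$$
where $\gamma_i\ge0$ and $\gamma=\sum_i\gamma_i\le\bar\gamma$.

This is the assumption of Maran and Restelli, with a fixed bound $\bar\gamma\in[1/2,1)$. The maker knows only $T$, $k$ and $\bar\gamma$. We write
$$m_t=\mathbb E[M_t\mid\mathcal F_{t-1}],\qquad X_t=M_t-\mu,\qquad \xi_t=M_t-m_t .$$
Takers may know $m_t$, but they cannot predict the innovation $\xi_t$.

As in Cesa-Bianchi et al. (2024), the regret is
$$\mathcal R_T=\sup_{(b,a)\in\mathcal U}\mathbb E\Big[\sum_{t=1}^T r_t(b,a)-r_t(B_t,A_t)\Big].$$

Throughout, $\ell=\log T$ and $k\le\sqrt T$. The letters $c,C$ denote positive constants that depend only on $\bar\gamma$ and may change between lines. The horizon $T$ is assumed to exceed such a constant.

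## 3. Locally Mean-Reverting Prices

**Theorem 1.** *Let $2\le k\le\sqrt T$. For every algorithm with full feedback, there is an environment satisfying Assumptions 1 and 2 in which*
$$\mathcal R_T\ge c\,k^{1/4}\sqrt T/\ell^{5}.$$
*The environment does not react to the quotes.*

The construction has $n$ epochs. In each epoch the takers bet on one direction of the coefficient vector. A hidden digit of the best fixed quote decides on which side of the bet that quote stands.

An advantage of $\sqrt{n/T}$ per round is barely detectable within an epoch, and is worth $\sqrt{nT}$ overall. However, this advantage is $\sqrt n$ standard errors of the maker's estimate, so each bet discloses about $n$ nats about the coefficients. The takers have only about $k$ nats to disclose. This gives $n=\sqrt k$.

There is one further obstacle. The part of the drift that the maker has already learned is much larger than the bet, and would normally determine the correct trade. We use the first lag of the autoregression to cancel this part exactly in half of the rounds.

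### 3.1 Algorithm

Trading on a least-squares forecast gives an error term of order $\sqrt{kT}$. Our algorithm, *Imitate Then Hedge* (ITH), avoids this term by imitation. For each fixed bid $b$, it maintains a forecast that is pushed towards reproducing the trades of $b$.

Forecasts are frozen within blocks, and exponential weights chooses among them. Since trading hides the valuation, each forecast occasionally acts against its own advice.

Let $C_0$ be a sufficiently large constant, and set
$$L=\lceil T/\sqrt k\rceil,\quad \lambda=\lceil C_0k\ell^2\rceil,\quad \alpha=\tfrac18\sqrt{k/L},\quad \rho=\frac1{4\sqrt L},\quad h=\frac1T .$$
Write $x_t=(1,M_{t-1},\dots,M_{t-k})$ and $g_t(x)=\mathbb 1(V_t\le x)(M_t-x)$.

**Quotes.** Before round $t_1=\lambda$, the maker posts $(0,1)$. Afterwards a *bid learner* proposes $Y_t\in[-1,2]$. A second copy, run on the reflected market $(1-V_t,1-M_t)$ with independent draws, proposes $1-Y'_t$.

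Let $J_t$ be the closed interval with endpoints $Y_t$ and $Y_t'$. The maker posts the endpoints of $J_t\cap[0,1]$, or $(0,1)$ if this set has empty interior.

**Blocks.** Block $j$ starts in round $t_j$ and uses
$$\Lambda_j=\lambda I+\sum_{k<s<t_j}x_sx_s^\top .$$
Let $G_j$ be the sum of $x_tx_t^\top$ over the block. The block ends after $L$ rounds, at the horizon, or after the first round at which $G_j\not\preceq\Lambda_j$. In the last case we call it *cut*. Within the block, put $\phi_t=x_t^\top\Lambda_j^{-1}x_t$ and $\kappa_t=8\alpha\phi_t\in(0,1]$.

**Experts.** At the start of block $j$, define for every $b\in[0,1]$
$$w_j(b)=\Lambda_j^{-1}\sum_{k<s<t_j}\big(M_s+\alpha\widehat y_s(b)\big)x_s ,$$
where $\widehat y_s$ is defined below and is zero for $s<t_1$.

Two bids are equivalent if they have the same *index* $i=\lfloor b/h\rfloor$ and the same value of $\mathbb 1(V_s\le b)$ for every valuation observed so far. The equivalence classes are the experts. There are at most $2T+1$ of them, and by induction $w_j$ is constant on each. Their weights $P_t$ are reset to uniform at the start of the block.

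**Round $t$ of the bid learner.**

1. Draw $U_t\sim\mathrm{Unif}(0,h)$. An expert $e$ of index $i$ has *low price* $(i-1)h+U_t$ and *high price* $(i+1)h+U_t$. Its forecast is $p_t(e)=\langle w_j(e),x_t\rangle$ and its margin is $\Delta_t(e)=|p_t(e)-ih|$. It prefers the high price if $p_t(e)\ge ih$, and the low price otherwise.

2. Within each index, order the experts by increasing margin. Let $W^0$ be the total weight of $e$ and its predecessors. Let $W^-$ and $W^+$ be the total weights of the smaller and of the larger indices with the same parity as $i$. Set
$$W_t(e)=\rho+W^0+\min\{W^-,W^+\},\qquad \pi_t(e)=\min\Big\{1,\frac{\kappa_t}{\Delta_t(e)W_t(e)}\Big\},$$
with $\pi_t(e)=1$ if the margin is zero. The distribution $\nu_{t,e}$ gives probability $1-\pi_t(e)/2$ to the preferred price and the rest to the other price.

3. Draw $Y_t$ from $\nu_t=\rho\delta_{-1}+\rho\delta_2+(1-2\rho)\sum_eP_t(e)\nu_{t,e}$.

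4. Let $O_t(x)$ be the probability that $x\in J_t$ under the two proposal distributions. Compute
$$\widehat R_t(e)=\sum_x\nu_{t,e}(x)\frac{g_t(x)\mathbb 1(x\in J_t)}{O_t(x)}+\frac{\kappa_t}{W_t(e)},\qquad P_{t+1}(e)\propto P_t(e)\exp\big(\rho\widehat R_t(e)/3\big).$$

5. For $b\in e$, set
$$y_t(b)=\mathbb 1(V_t\le b)-\nu_{t,e}\big([V_t,\infty)\big),\qquad \widehat y_t(b)=\frac{y_t(b)\mathbb 1(V_t\in J_t)}{O_t(V_t)} .$$

**Theorem 2.** *Let $1\le k\le\sqrt T$. Under Assumptions 1 and 2, ITH uses only order book feedback and satisfies*
$$\mathcal R_T\le C\,k^{1/4}\sqrt T\,\ell^3 .$$

Up to logarithms, freezing the forecasts costs $\sqrt{kL}$ and restarting the weights costs $T/\sqrt L$. The choice of $L$ balances the two. The algorithm stores $O(T)$ vectors of dimension $k+1$ and runs in polynomial time.

## 4. Locally Mean-Reverting Prices without the Order Book

**Theorem 3.** *Let $2\le k\le\sqrt T$. With two-bit feedback, the minimax regret under Assumptions 1 and 2 is at least $c\,(T^{2/3}+\sqrt{kT}/\ell^5)$ and at most $C\sqrt\ell\,(T^{2/3}+\sqrt{kT})$.*

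With two-bit feedback, the takers can use everything they know about the coefficients in every round, without disclosing any of it. This accounts for the gap between $\sqrt k$ here and $k^{1/4}$ in Section 3.

## 5. Globally Mean-Reverting Prices

Global mean reversion, as defined by Maran and Restelli, requires $\mathbb E[X_{t+1}\mid\mathcal F_t]\,S_t\le0$, where $S_t=\sum_{s\le t}X_s$. It controls the average price over all rounds. It does not control the average over the rounds in which the takers choose to trade.

**Proposition 4.** *For every algorithm with full feedback, there is a deterministic sequence $(V_t,M_t)$ with globally mean-reverting prices and $|S_t|\le1/2$ for which $\mathcal R_T\ge T/4-2$.*

## 6. Related Work

The closest papers are the three discussed in the introduction. Table 1 compares the rates. Swapping crossed proposals is due to Cesa-Bianchi et al. (2024). Vischi et al. (2026) combined this with importance weighting over the interval between the proposals, and we reuse that combination. Proposition 4 is a small modification of their nested-interval lower bound. The $T^{2/3}$ term of Theorem 3 is due to Cesa-Bianchi et al.

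| Valuations and feedback | Local, $2\le k\le\sqrt T$ | Global |
|---|---|---|
| i.i.d., order book (Maran and Restelli, 2026) | $\sqrt T$ | $\sqrt T$ |
| Arbitrary, order book or full (this paper) | $k^{1/4}\sqrt T$ | $T$ |
| Arbitrary, two-bit (this paper) | $T^{2/3}+\sqrt{kT}$ | $T$ |

*Table 1: Regret up to logarithmic factors. The first row holds with high probability. The others are minimax rates in expectation.*

Matching an agent's payoff by updating on the difference between its decisions and one's own is the idea behind online inverse optimization (Bärmann et al., 2017). Here the agent is an unknown member of a continuum, and its decisions are censored. Exploration inversely proportional to a margin appears in Abe and Long (1999) and Cesa-Bianchi et al. (2006). The bonus $\kappa_t/W_t$ is in the spirit of Exp3.P (Auer et al., 2002). Weed et al. (2016) partition bids by the observed competing bids.

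On the lower-bound side, spending one digit of a threshold per epoch follows Ben-David et al. (2009). The gradual release of private information is familiar from Kyle (1985) and Aumann and Maschler (1995). The new difficulty is to realize all epochs within a single autoregression whose prices the maker always observes.

## 7. Conclusions

Local mean reversion can replace the i.i.d. assumption on valuations, at the cost of a factor $k^{1/4}$ that no algorithm avoids. Global mean reversion cannot replace it. In both cases the order book gives the same minimax rate as full feedback.

**Future works.** We have not determined the logarithmic factors, the rate for $k>\sqrt T$, or the dependence on $\bar\gamma$. Our hard instance uses innovations whose law depends on the past, as Assumption 2 allows. The rate for i.i.d. innovations remains open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
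- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
- A. Bärmann, S. Pokutta and O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari and V. Pathak. Market making without regret. arXiv:2411.13993, 2024.
- N. Cesa-Bianchi, C. Gentile and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. JMLR, 2006.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.
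- D. Maran and M. Restelli. Online market making and the value of observing the order book. COLT, 2026. arXiv:2605.19584.
- M. E. Vischi, F. E. Stradi and A. Marchesi. Optimal regret for online market making with limit order book. arXiv:2610.09691, 2026.
- V. Vovk. Competitive on-line statistics. Int. Stat. Rev., 2001.
- J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. COLT, 2016.

## Appendix A. Gram Matrices of Locally Mean-Reverting Prices

Both main proofs use the fact that the lagged prices excite all directions at comparable rates. Put $\xi_s=0$ for $s\le0$, and define
$$z_t=(X_{t-1},\dots,X_{t-k}),\qquad Q[t,t')=\sum_{t\le s<t'}\mathbb E[\xi_s^2\mid\mathcal F^+_{s-1}],\qquad H=k+\Big\lceil\frac{k\ell}{1-\bar\gamma}\Big\rceil .$$

Unrolling $X_s=\sum_i\gamma_iX_{s-i}+\xi_s$ from a time $s_0\ge1$ gives
$$X_s=\sum_{s'=s_0}^s\psi_{s-s'}\xi_{s'}+X_s^\circ,\qquad \psi_i\ge0,\quad\sum_i\psi_i=\frac1{1-\gamma},\quad |X^\circ_s|\le\gamma^{(s-s_0+1)/k}.\tag{1}$$
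In particular, $|X_s^\circ|\le1/T$ for $s\ge s_0+H-k$.

**Lemma 1.** *With probability at least $1-T^{-20}$, the following hold for all $u\in\mathbb R^k$ and $u_0\in\mathbb R$.*

*(i) For $H<t\le t'\le T+1$,*
$$\sum_{t\le s<t'}\langle u,z_s\rangle^2\le C\ell\,\big(Q[t-H,t')+\ell\big)\|u\|^2 .$$
*If the initial conditions equal $\mu$, this holds for all $t\ge1$.*

*(ii) For $5k+\ell\le t\le T+1$,*
$$\sum_{k<s<t}(u_0+\langle u,z_s\rangle)^2\ge c\,t\,u_0^2+\big(Q[1,t)/8-Ck\ell^2\big)\|u\|^2 .$$

*Proof.* We use the following form of Freedman's (1975) inequality. Let $\zeta_s$ be martingale differences with $|\zeta_s|\le B$, and let $0<\varepsilon\le1/B$. Then, with probability at least $1-\delta$,
$$\sum\zeta_s\le\varepsilon\sum\mathbb E[\zeta_s^2\mid\text{past}]+\log(1/\delta)/\varepsilon .$$
We claim that, with the stated probability, for all intervals $I$, times $t$ and frequencies $\omega$,
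$$\Big|\sum_{s\in I}\xi_se^{\mathrm i\omega s}\Big|^2\le C\ell\,(Q(I)+\ell),\tag{2}$$
$$\sum_{s<t}\xi_s^2+2\sum_{s<t}\xi_s\sum_{i=1}^{k-1}\xi_{s-i}\cos(i\omega)\ge \frac{Q[1,t)}2-Ck\ell^2.\tag{3}$$
The sums have derivatives $O(T^2)$ in $\omega$, so a union bound over $T^4$ frequencies suffices.

For (2), apply the inequality to the real and imaginary parts, with both signs and dyadic $\varepsilon\in[1/T,1]$.

For (3), the choice $\varepsilon=1/4$ gives $\sum_{s<t}\xi_s^2\ge\frac34Q[1,t)-C\ell$. The inner sums are predictable, and by Azuma's inequality they are all bounded by $B=C\sqrt{k\ell}$ with high probability. Truncate them at $B$ and take $\varepsilon=1/(8B^2)$. The double sum is then at least $-Q[1,t)/8-Ck\ell^2$.

(i) Apply (1) with $s_0=t-H$. The terms $X^\circ$ contribute at most $2Tk\|u\|^2/T^2$. The rest is part of the convolution $u*\psi*(\xi\mathbb 1_{[t-H,t')})$, which Parseval's identity and (2) bound as claimed. If the initial conditions equal $\mu$, then (1) also holds for $s_0\le0$.

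(ii) Let $\varphi=u*(\xi\mathbb 1_{[1,t)})$. The squared modulus of the Fourier transform of $u$ has degree at most $k-1$. Parseval's identity and (3) therefore give
$$\|\varphi\|^2\ge\big(Q[1,t)/2-Ck\ell^2\big)\|u\|^2 .$$
The entries with $s\le2k$ involve an interval of at most $2k$ innovations, and so do those with $s\ge t$. By (2), removing them only changes $C$. Also, (2) at $\omega=0$ gives
$$\Big(\sum_{2k<s<t}\varphi_s\Big)^2\le C\ell t\|u\|_1^2\le Ck\ell t\|u\|^2 .$$

Put $F_s=u_0+\langle u,z_s\rangle$. For $2k<s<t$ we have $F_s-\sum_i\gamma_iF_{s-i}=(1-\gamma)u_0+\varphi_s$. This filter has norm at most $2$, and the range contains at least $t/2$ rounds. Hence
$$4\sum_{k<s<t}F_s^2\ge\frac t4(1-\gamma)^2u_0^2+\sum_{2k<s<t}\varphi_s^2-\frac4t\Big(\sum_{2k<s<t}\varphi_s\Big)^2 ,$$
which proves (ii). ∎

## Appendix B. Proof of Theorem 1

We first define an *ideal* Gaussian market, in which posteriors are explicit. We then couple it with a bounded *real* market. In this appendix,
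$$d=k-1,\quad n=\lceil\sqrt d\rceil,\quad L=\frac Tn,\quad \varsigma=\frac1{48\sqrt\ell},\quad\beta=\ell^{-3},\quad\tau=\frac{\beta\varsigma}{\sqrt T},\quad\delta=\tau\sqrt{\frac dn}.$$
Split the rounds into $n$ consecutive epochs with lengths in $[L/2,2L]$. Epoch $j$ starts at $t_j$. For large $T$ we have $H+\ell\le L/4$.

### B.1 The construction

Draw the following independently:

- a vector $w\sim N(w_0,\tau^2I_d)$, where $w_0=6\tau\sqrt\ell\,(1,\dots,1)$;
- for each epoch, a uniform sign $\sigma_j$ and a vector $\zeta_j\sim N(0,I_d)$;
- for each round, a fair coin and a variable $Z_t\sim N(0,1)$.

**Public history.** At the start of epoch $j$, let $\widehat w_j$ be the conditional mean of $w$ given everything published so far. We publish the signal $\sigma_j\Theta_j$, where
$$\Theta_j=w-\widehat w_j+\tau\sqrt n\,\zeta_j .$$
After round $t$ we publish its coin and $X_t$. After epoch $j$ we publish $\sigma_j$. Let $\mathcal H_t$ be everything published before round $t$. The maker will see only functions of the public history.

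**Prices.** Let $\mu=1/2$ and $X_t=0$ for $t\le0$. Let $\bar X_t$ be $X_t$ clipped to $[-1/2,1/2]$, and set $M_t=1/2+\bar X_t$. In this appendix $z_t=(\bar X_{t-2},\dots,\bar X_{t-k})$ omits the first lag, so $z_{t+1}$ is $\mathcal H_t$-measurable. Define
$$f_t=\frac{\bar X_{t-1}}{16}+\langle w,z_t\rangle,\qquad v_t=\mathrm{clip}_{[-1/16,1/16]}\Big(-16\big\langle\mathbb E[w\mid\mathcal H_t],z_{t+1}\big\rangle\Big),$$
$$X_t=\begin{cases}v_t&\text{on heads,}\\ 2f_t-v_t+\varsigma Z_t&\text{on tails.}\end{cases}$$
Given the past and $(w,\sigma,\zeta)$, the mean of $X_t$ is $f_t$.

**Valuations.** For $t$ in epoch $j$, put $\bar f_t=\mathbb E[f_t\mid\mathcal H_t]$ and $\Gamma_t=\mathbb E[\sigma_jf_t\mid\mathcal H_t]$. Let $\theta_j=\frac12+\frac1T\sum_{i<j}\sigma_i3^{-i}$, and set
$$V_t=\begin{cases}\theta_j&\text{if }\Gamma_t>|\bar f_t|,\\ \frac12-\frac1T\operatorname{sign}(\bar f_t)&\text{otherwise,}\end{cases}$$
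with $\operatorname{sign}(0)=1$. Note that $V_t$ is $\mathcal H_t$-measurable.

**The real market.** Replace $w$ by $w_0$ if $w\notin[0,12\tau\sqrt\ell]^d$. Replace $Z_t$ by $0$ if $|Z_t|>6\sqrt\ell$. Compute $\widehat w_j$, $v_t$ and $V_t$ by the same functions of the public history as in the ideal market.

Now $w\ge0$ and $\|w\|_1\le\beta/4$. So $(\gamma_1,\dots,\gamma_k)=(1/16,w)$ has $\gamma\le1/8$. It follows that $|f_t|\le1/16$ and $|X_t|\le5/16$, so $\bar X_t=X_t$.

The innovation $\xi_t=X_t-f_t$ has conditional mean zero and conditional variance at least $\varsigma^2/4$. It also satisfies $|\xi_t|\le1/4\le(1-\gamma)/2$. Hence, for every fixed $(w,\sigma)$, the real market satisfies Assumptions 1 and 2.

**The good event.** Let $E$ be the event that no replacement occurs, no $v_t$ is clipped, and Lemma 1 holds in the real market.

In the ideal market, clipping $v_t$ requires $\mathbb E[\|w\|_1\mid\mathcal H_t]>1/128$. Gaussian tails give $\mathbb E(\|w\|_1-1/256)^+\le T^{-18}$. By Markov's inequality, each clipping has probability at most $256T^{-18}$. Altogether $\mathbb P(E^c)\le T^{-16}$. On $E$, every epoch satisfies
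$$\Big\|\sum_{t\in\text{epoch}}z_tz_t^\top\Big\|\le C\ell L.\tag{4}$$

### B.2 Reduction to a posterior covariance

The comparator is
$$b^\star=\theta_{n+1}-\frac{3^{-n}}{4T},\qquad a^\star=\theta_{n+1}+\frac{3^{-n}}{4T}.$$
It buys when $V_t=\frac12-\frac1T$ and sells when $V_t=\frac12+\frac1T$. Moreover, $\sigma_j(\theta_{n+1}-\theta_j)\ge3^{-j}/(2T)$. So when $V_t=\theta_j$, it buys if $\sigma_j=1$ and sells otherwise.

Let $q_t$ be $1$, $0$ or $-1$ according as the maker buys, does not trade or sells. Define $q^\star_t$ likewise for the comparator. All valuations and both comparator quotes lie within $1/T$ of $1/2$. Thus, in the real market,
$$\sum_t r_t(b^\star,a^\star)-r_t(B_t,A_t)\ge\sum_t(q_t^\star-q_t)X_t-2.\tag{5}$$
Since $\mathbb EX_t^2\le C$ in both markets, passing to the ideal market changes the expectation of the right side by at most $1$.

In the ideal market, $q_t$ depends only on $\mathcal H_t$ and on the maker's independent randomness. Therefore $\mathbb E[q_tX_t]\le\mathbb E|\bar f_t|$, whereas $\mathbb E[q^\star_tX_t]=\mathbb E\max\{\Gamma_t,|\bar f_t|\}$. The regret averaged over $(w,\sigma)$ is thus at least
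$$\sum_t\mathbb E\big(\Gamma_t-|\bar f_t|\big)^+-3.\tag{6}$$

### B.3 The posterior

Fix an epoch $j$ of the ideal market. Condition on the signs and on the preceding public history. Each observation is then either independent of $w$, or a known affine function of $w$ plus independent Gaussian noise.

Just before the signal, $w$ therefore has a Gaussian posterior $N(\widehat w_j,\Sigma)$, independent of $\sigma_j$. The conditional law of $\Theta_j$ is symmetric, so $\sigma_j$ remains uniform after the signal is published. Given also $\sigma_j$, the posterior mean becomes $\widehat w_j+\sigma_jD$, where
$$D=\Sigma(\Sigma+n\tau^2I)^{-1}\sigma_j\Theta_j$$
is public.

For $t$ in the epoch, the law of $w$ given $(\mathcal H_t,\sigma_j)$ is Gaussian. Its mean is an $\mathcal H_t$-measurable vector plus $\sigma_jD_t$, and its covariance is $\Sigma_t$, where
$$\Sigma_t^{-1}=\frac{1+j/n}{\tau^2}I+\frac4{\varsigma^2}\sum_{\substack{s<t\\ \text{tails}}}z_sz_s^\top,\qquad D_t=D-\frac4{\varsigma^2}\Sigma_t\sum_{\substack{t_j\le s<t\\ \text{tails}}}z_sz_s^\top D .$$
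We always have $\Sigma_t\preceq\Sigma\preceq\tau^2I$. On $E$, (4) and $\|z_t\|\le n$ give
$$\Sigma_t\succeq\frac{\tau^2}3I,\qquad|\langle D_t-D,z_t\rangle|\le \frac{C\tau^2\ell Ln}{\varsigma^2}\|D\|= C\ell\beta^2\|D\|.\tag{7}$$

Before the signal, $D$ is conditionally centered Gaussian with covariance $\Sigma^2(\Sigma+n\tau^2I)^{-1}$. The eigenvalues of this matrix are at most $\tau^2/n$. When $\Sigma\succeq\tau^2I/3$, they are at least $\tau^2/(18n)$. Hence
$$\mathbb E\|D\|^2\le\delta^2,\qquad\mathbb P(\|D\|\ge c\delta)\ge c.\tag{8}$$

With $\widehat\sigma_t=\mathbb E[\sigma_j\mid\mathcal H_t]$, the form of the posterior mean gives
$$\Gamma_t=\widehat\sigma_t\bar f_t+(1-\widehat\sigma_t^2)\langle D_t,z_t\rangle .$$

Let $\mathcal T_j$ be the set of rounds $t\ge t_j+H$ of the epoch, so that $|\mathcal T_j|\ge L/4$. For $t\in\mathcal T_j$, let $I_t$ indicate heads in round $t-1$. Such a round reveals nothing about $w$, so the choice of $v_{t-1}$ yields
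$$\bar f_t=0\quad\text{on }E\cap\{I_t=1\}.\tag{9}$$
Consequently,
$$\big(\Gamma_t-|\bar f_t|\big)^+\ge\mathbb 1_E\Big(I_t\langle D,z_t\rangle^+-\widehat\sigma_t^2|\langle D,z_t\rangle|-C\ell\beta^2\|D\|\Big).\tag{10}$$

### B.4 The regret in one epoch

**The first term of (10).** On $E$ we may evaluate this term in the real market. Condition on $\mathcal F_{t_j-1}$, which determines $w$ and $D$, and let $u=D/\|D\|$.

By (1), $\langle u,z_t\rangle$ is within $\sqrt k/T$ of the martingale sum
$$\Xi=\sum_{t_j\le s<t}\tilde u_{t-s}\xi_s,\qquad\tilde u=u*\psi .$$
We have $\|\tilde u\|\le2$. Since $u_i=\tilde u_i-\sum_{i'}\gamma_{i'}\tilde u_{i-i'}$, we also have $\sum_{i\le k}\tilde u_i^2\ge1/4$. Thus $\mathbb E\Xi^2\ge\varsigma^2/16$, and Azuma's inequality gives $\mathbb E\Xi^4\le C$. By Hölder's inequality,
$$\mathbb E\Xi^+=\tfrac12\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{2(\mathbb E\Xi^4)^{1/2}}\ge c\varsigma^3 .$$

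The coin $I_t$ is independent of $(D,z_t)$. Restricting to $E$ changes an expectation of $\langle u,z_t\rangle^+$ by at most $\sqrt k\,T^{-16}$. With (8), we obtain
$$\mathbb E\big[\mathbb 1_EI_t\langle D,z_t\rangle^+\big]\ge c\delta\,\mathbb E\big[\mathbb 1_EI_t\mathbb 1(\|D\|\ge c\delta)\langle u,z_t\rangle^+\big]\ge c\,\varsigma^3\delta .$$

**The second term of (10).** Given $\mathcal H_s$ and tails, the two possible laws of $X_s$ are Gaussian with a common variance of at least $\varsigma^2$. Their means differ from their midpoint by $\pm2\langle D_s,z_s\rangle$. The conditional mutual information between $\sigma_j$ and round $s$ is therefore at most $\min\{1,2\langle D_s,z_s\rangle^2/\varsigma^2\}$.

Pinsker's inequality and the chain rule, followed by (4), (7) and (8), give
$$\mathbb E\widehat\sigma_t^2\le2\sum_{s\in\text{epoch}}\mathbb E\min\Big\{1,\frac{2\langle D_s,z_s\rangle^2}{\varsigma^2}\Big\}\le\frac{C\ell L\delta^2}{\varsigma^2}+2T\,\mathbb P(E^c)\le C\ell\beta^2 .$$
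The last step uses $d\le n^2$. By Cauchy–Schwarz and (4),
$$\mathbb E\Big[\mathbb 1_E\sum_{t\in\mathcal T_j}\widehat\sigma_t^2|\langle D,z_t\rangle|\Big]\le\sqrt{CL\ell\beta^2}\,\sqrt{C\ell L\delta^2}= C\ell\beta L\delta .$$

**Conclusion.** The epoch contributes at least $L\delta(c\varsigma^3-C\ell\beta)$ to (6). Here $\varsigma^3$ has order $\ell^{-3/2}$ and $\ell\beta=\ell^{-2}$, so the first term dominates. Summing over the epochs, the average regret is at least
$$cT\delta\varsigma^3-3\ge c\,k^{1/4}\sqrt T/\ell^5 .$$
Some value of $(w,\sigma)$ attains this average. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the grid shifts of the two learners in round $t$.

### C.1 Reduction to the bid learner

The shifts are continuous and independent of $V_t$. Almost surely, $V_t$ is not an endpoint of $J_t$, and $J_t\cap[0,1]$ is empty or has nonempty interior.

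The feedback therefore shows whether $V_t$ lies below, inside or above $J_t$. If $V_t$ is inside, the feedback also gives its value, since a purchase at $0$ or a sale at $1$ identifies the valuation. Hence both learners can compute their updates.

Next,
$$r_t(B_t,A_t)\ge g_t(Y_t)+\mathbb 1(V_t\ge Y_t')(Y'_t-M_t).$$
Indeed, swapping crossed proposals adds $Y_t-Y_t'$ to the right side. Raising a negative bid to $0$, or lowering an ask above $1$ to $1$, adds a nonnegative amount. If $J_t$ misses $[0,1]$, the right side is nonpositive, while $r_t(0,1)\ge0$.

The reflected market satisfies Assumptions 1 and 2, and the initial rounds cost at most $\lambda$. It thus suffices to bound $\mathbb E\sum_{t\ge t_1}(g_t(b)-g_t(Y_t))$ for a fixed $b$. Sums over $t$ below start at $t_1$.

### C.2 The blocks

Let $N$ be the number of blocks, and let $\chi_j=\|\Lambda_j^{-1/2}G_j\Lambda_j^{-1/2}\|$.

**Lemma 2.** $\sum_t\phi_t\le Ck\ell$, $\ \mathbb EN\le T/L+C\ell^2$, *and* $\mathbb E\sum_j\chi_j\le C\ell^2$.

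*Proof.* Since $\|x_t\|^2\le\lambda$, the stopping rule ensures $\chi_j\le2$. Using $x\le2\log(1+x)$ on $[0,2]$,
$$\sum_t\phi_t=\sum_j\operatorname{tr}(\Lambda_j^{-1}G_j)\le2\log\frac{\det\Lambda_{N+1}}{\det\Lambda_1}\le Ck\ell .$$

For the other two claims we may work on the event of Lemma 1, because $N\le T$. For $v=(v_0,u)$ we have $\langle v,x_t\rangle=u_0+\langle u,z_t\rangle$, where $u_0=v_0+\mu\sum_iu_i$. Put $K_j=\lambda+Q[1,t_j)$. For large $C_0$, Lemma 1 gives
$$v^\top\Lambda_jv\ge c\,(t_ju_0^2+K_j\|u\|^2),$$
$$v^\top G_jv\le2(t_{j+1}-t_j)u_0^2+C\ell\,\big(Q[t_j-H,t_{j+1})+\ell\big)\|u\|^2 .$$

Define
$$\epsilon_j=\min\Big\{1,\frac{t_{j+1}-t_j}{t_j}\Big\}+\min\Big\{1,\frac{K_{j+1}-K_j}{K_j}\Big\}.$$
Comparison with logarithms gives $\sum_j\epsilon_j\le C\ell$. Since $\chi_j\le2$, the two quadratic bounds imply
$$\chi_j\le C_1\ell\Big(\epsilon_j+\frac{Q[t_j-H,t_j)+\ell}{K_j}\Big),\tag{11}$$
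with $C_1$ independent of $C_0$.

Choose $C_0$ so that $C_1\ell(H+\ell)/\lambda\le1/2$. A cut block has $\chi_j>1$, hence $\epsilon_j\ge1/(2C_1\ell)$. So at most $C\ell^2$ blocks are cut, which proves the bound on $N$.

If block $j-1$ is not cut, it has length $L\ge H$. Then $Q[t_j-H,t_j)/K_j\le\epsilon_{j-1}$. Sum (11) over these $j$, and use $\chi_j\le2$ for the others. The total is at most $C\ell^2+C\ell^2N/\lambda\le C\ell^2$. ∎

### C.3 Imitation

Let $e_t$ be the expert containing $b$ in round $t$, and let $i$ be its index. We drop the arguments $b$ and $e_t$ from $w_j,y_t,p_t,\Delta_t,W_t,\pi_t$.

**Lemma 3.**
$$\mathbb E\sum_ty_t(m_t-p_t)\le C\ell^2\sqrt{kL}+\mathbb E\sum_t\frac{\alpha\phi_ty_t^2}{O_t(V_t)} .$$

*Proof.* We have $m_t=\langle w^\star,x_t\rangle$ for $w^\star=((1-\gamma)\mu,\gamma_1,\dots,\gamma_k)$, and $\|w^\star\|\le1$. Define
$$\vartheta_j=\Lambda_j(w_j-w^\star)=\sum_{k<s<t_j}(\xi_s+\alpha\widehat y_s)x_s-\lambda w^\star,\qquad\Psi_j=\tfrac12\|\vartheta_j\|^2_{\Lambda_j^{-1}} .$$
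Then $\Psi_1\le\sum_{s<t_1}\xi_s^2+\lambda\le2\lambda$.

Put $\zeta_t=\xi_t+\alpha(\widehat y_t-y_t)$. Given $\mathcal G_t$, this variable has mean zero and second moment at most $1+\alpha^2y_t^2/O_t(V_t)$. The cross term vanishes because $\xi_t$ is centered given the maker's draws.

Since $\Lambda_{j+1}\succeq\Lambda_j$, we have, with sums over block $j$,
$$\Psi_{j+1}\le\Psi_j+\sum_t(\alpha y_t+\zeta_t)(p_t-m_t)+\alpha^2\Big\|\sum_ty_tx_t\Big\|^2_{\Lambda_j^{-1}}+\Big\|\sum_t\zeta_tx_t\Big\|^2_{\Lambda_j^{-1}} .$$
The first squared norm is at most $L\chi_j$, because $|y_t|\le1$. The block containing a round is known before that round. So the second squared norms, summed over $j$, have expectation $\mathbb E\sum_t\phi_t\zeta_t^2$.

Sum over $j$, take expectations and use $\Psi_{N+1}\ge0$:
$$\mathbb E\sum_ty_t(m_t-p_t)\le\frac{2\lambda+\mathbb E\sum_t\phi_t}\alpha+\alpha L\,\mathbb E\sum_j\chi_j+\mathbb E\sum_t\frac{\alpha\phi_ty_t^2}{O_t(V_t)} .$$
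Lemma 2 completes the proof. ∎

The last term is the cost of censoring. The margin and the bonus pay for it.

**Lemma 4.** *In every round,*
$$y_t(p_t-ih)+\frac{\alpha\phi_ty_t^2}{O_t(V_t)}\le\frac{\kappa_t}{W_t}.$$

*Proof.* Conditioning on $Y_t'$ gives
$$O_t(x)\ge\min\{\nu_t((-\infty,x]),\ \nu_t([x,\infty))\}.\tag{12}$$
The bid $b$ lies between the two prices of $e_t$. If $V_t$ does not, then $y_t=0$ and the claim holds. Assume that it does.

Experts of index at most $i-2$ always propose below $V_t$, and those of index at least $i+2$ always propose above it. The predecessors of $e_t$ have no larger margin and no larger $W$ than $e_t$. So each of them, like $e_t$, proposes on either side of $V_t$ with probability at least $\pi_t/2$.

Since $1-2\rho\ge1/2$, (12) yields $O_t(V_t)\ge\pi_tW_t/4$. Hence
$$\frac{\alpha\phi_ty_t^2}{O_t(V_t)}\le\frac{\kappa_ty_t^2}{2\pi_tW_t}=\frac{y_t^2}2\max\Big\{\frac{\kappa_t}{W_t},\Delta_t\Big\}.$$

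Suppose the preferred price and $b$ disagree on whether to buy. Then $y_t(p_t-ih)=-(1-\pi_t/2)\Delta_t\le-\Delta_t/2$, and the claim follows.

Suppose they agree. Then $|y_t|=\pi_t/2$. The first term of the claim is $\pi_t\Delta_t/2\le\kappa_t/(2W_t)$, and the second is at most $\kappa_t/(8W_t)$. ∎

Let $\bar R_t(e)=\sum_x\nu_{t,e}(x)\mathbb 1(V_t\le x)(m_t-x)$ be the mean reward of expert $e$. We have $b\ge ih$, and both prices of $e_t$ are at most $(i+2)h$. Therefore
$$\mathbb E[g_t(b)\mid\mathcal G_t]-\bar R_t(e_t)\le y_t(m_t-p_t)+y_t(p_t-ih)+2h .$$
Lemmas 3 and 4 now give
$$\mathbb E\sum_tg_t(b)\le\mathbb E\sum_t\Big(\bar R_t(e_t)+\frac{\kappa_t}{W_t}\Big)+C\ell^2\sqrt{kL}=\mathbb E\sum_t\widehat R_t(e_t)+C\ell^2\sqrt{kL}.\tag{13}$$

### C.4 Hedging

Nonnegative numbers $a_1,a_2,\dots$ with sum at most $1$ satisfy
$$\sum_i\frac{a_i}{\rho+a_1+\dots+a_i}\le\log(1+1/\rho).$$
Apply this to the experts, for each parity and each direction of the index order. Apply it also to the prices in both orders, using (12). With $\bar\nu_t=\sum_eP_t(e)\nu_{t,e}$, we obtain
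$$\sum_e\frac{P_t(e)}{W_t(e)}\le C\ell,\qquad\sum_x\frac{\bar\nu_t(x)}{O_t(x)}\le C\ell .$$
Since $|g_t|\le2$ and $W_t(e)\ge\rho$, it follows that
$$\mathbb E[\langle P_t,\widehat R_t\rangle\mid\mathcal G_t]\le\mathbb E[g_t(Y_t)\mid\mathcal G_t]+C\rho+C\ell\kappa_t,$$
$$\mathbb E[\langle P_t,\widehat R_t^2\rangle\mid\mathcal G_t]\le C\ell\,(1+\kappa_t/\rho).$$

We have $|\widehat R_t|\le3/\rho$, and $e_t$ is constant within a block. The exponential weights inequality therefore gives, in each block,
$$\sum_t\widehat R_t(e_t)\le\sum_t\langle P_t,\widehat R_t\rangle+\frac{3\log(2T+1)}\rho+\frac\rho3\sum_t\langle P_t,\widehat R_t^2\rangle .$$
Sum over the blocks, then use (13) and Lemma 2:
$$\mathbb E\sum_t\big(g_t(b)-g_t(Y_t)\big)\le C\ell^2\sqrt{kL}+C\ell\,\mathbb E\Big[\frac N\rho+\rho T+\sum_t\kappa_t\Big]\le C\ell^3\Big(\sqrt{kL}+\frac T{\sqrt L}\Big).$$
Both terms in the last bracket are $O(k^{1/4}\sqrt T)$, and $\lambda\le C\ell^2\sqrt T$. ∎

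## Appendix D. Proofs from Sections 4 and 5

### D.1 Proof of Theorem 3

**Lower bound.** Theorem 2 of Cesa-Bianchi et al. (2024) gives regret at least $cT^{2/3}$ under two-bit feedback. Its instances have i.i.d. prices and valuations that are mutually independent and have Lipschitz distribution functions. They satisfy our assumptions with $\gamma=0$, and tie-breaking is irrelevant because they have no atoms.

For the other term, keep the prices of Appendix B. Independently draw $\theta$ uniformly from $[\frac12-\frac1{2T},\frac12+\frac1{2T}]$. Put
$$\varepsilon=3^{-T}T^{-4},\qquad V_t=\theta-\varepsilon\operatorname{sign}(f_t).$$
The comparator $(\theta-\varepsilon/2,\theta+\varepsilon/2)$ has $q_t^\star=\operatorname{sign}(f_t)$, and (5) still holds.

Fix the prices and the maker's randomness. Over all feedback sequences, the maker can post at most $3^T$ distinct quotes. With probability at least $1-2T^{-3}$, none of them lies within $\varepsilon$ of $\theta$. In that case its trades coincide with those it would make against $V_t\equiv\theta$. These depend only on past prices, on $\theta$ and on its own randomness.

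Arguing as in Section B.2, the average regret is at least
$$\sum_t\mathbb E\big[\,\mathbb E[|f_t|\mid\mathcal H_t]-|\bar f_t|\,\big]-C,$$
computed in the ideal market. Every integrand is nonnegative by Jensen's inequality.

Given $(\mathcal H_t,\sigma_j)$, the drift $f_t$ is Gaussian with variance $z_t^\top\Sigma_tz_t$. By (7) and (9), the integrand for $t\in\mathcal T_j$ is therefore at least $c\,\mathbb 1_EI_t\tau\|z_t\|$. In the real market, $I_t$ is independent of $z_t$, and
$$\mathbb E\|z_t\|\ge\mathbb E\|z_t\|^2/\sqrt d\ge\varsigma^2\sqrt d/4 .$$
The total is at least $cT\tau\varsigma^2\sqrt d-C\ge c\sqrt{kT}/\ell^5$.

**Upper bound.** Post $(0,1)$ for the first $k$ rounds. Afterwards, run the forecaster of Vovk (2001) and Azoury and Warmuth (2001) on $(x_t,M_t)$. For $\|x_t\|^2\le k+1$ and $|M_t|\le1$, its predictions $p_t$ satisfy, for every $w$,
$$\sum_t(p_t-M_t)^2\le\sum_t(\langle w,x_t\rangle-M_t)^2+\|w\|^2+(k+1)\log(1+T).$$
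Taking $w=w^\star$ gives $\mathbb E\sum_t(p_t-m_t)^2\le Ck\ell$. Hence $\mathbb E\sum_t|p_t-m_t|\le C\sqrt{kT\ell}$.

Let $K=\lceil T^{1/3}\rceil$ and clip $p_t$ to $[0,1-1/K]$. This adds at most $1/K$ to each error. Run two copies of Exp3 on $\{0,1/K,\dots,1\}$. When they choose $x$ and $x'$, post
$$B_t=\min\{x,p_t\},\qquad A_t=\max\{x',p_t+1/K\}.$$
Each copy observes the reward of its own side, so its importance-weighted estimates are unbiased. Its expected regret against any fixed arm is $O(\sqrt{TK\log K})$ (Auer et al., 2002).

For a fixed bid $b$, let $x$ be $b$ rounded up to the grid. Considering the cases $x\le p_t$ and $x>p_t$ shows that
$$\mathbb 1(V_t\le\min\{x,p_t\})\,(p_t-\min\{x,p_t\})\ge\mathbb 1(V_t\le b)(p_t-b)-1/K .$$
So arm $x$ loses at most $2|m_t-p_t|+1/K$ per round against $b$, in conditional expectation. The ask is treated symmetrically, with $p_t+1/K$ in place of $p_t$. Summing gives
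$$\mathcal R_T\le C\big(k+\sqrt{kT\ell}+T/K+\sqrt{TK\ell}\big)\le C\sqrt\ell\,\big(T^{2/3}+\sqrt{kT}\big).\qquad∎$$

### D.2 Proof of Proposition 4

Let $n=\lceil T/2\rceil$ and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Define $\theta_j$ and $(b^\star,a^\star)$ as in Appendix B. With $\mu=1/2$, set
$$X_{2j-1}=\frac{\sigma_j}2,\quad V_{2j-1}=\theta_j,\qquad X_{2j}=-\frac{\sigma_j}2,\quad V_{2j}=\frac12+\frac{\sigma_j}T .$$
For every choice of signs, $S_{2j}=0$ and $X_{2j}S_{2j-1}<0$. So the prices are globally mean-reverting, with $|S_t|\le1/2$.

The comparator has $q_t^\star X_t=1/2$ in every round, and the maker always has $q_tX_t\le1/2$. In round $t=2j-1$, the maker's trade is independent of $\sigma_j$, so $\mathbb E[q_tX_t]=0$. By (5), the average regret is at least $n/2-2\ge T/4-2$. Some sign sequence attains this average. ∎
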